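# Social Learning with Finite Memory: A Hellman–Cover Theorem for Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how reliably a network can test hypotheses when node $i$ has only $m_i\ge3$ memory states. The network is strongly connected, and the observations are conditionally independent with bounded likelihood ratios. The update rules are time-invariant and may be designed for the given network. Neighbors exchange one message of any size per observation.**

**For two hypotheses, the best long-run log-odds of a correct decision are shown to lie between $\frac\kappa2\prod_i(m_i-2)$ and $\kappa\prod_i m_i$. The constant $\kappa$ adds the local divergences of the whole network in one direction to those of a single neighborhood in the other. The upper bound improves to $\frac\kappa2\prod_i m_i$ for identical sensors on every such network, and for several classes of unequal sensors. In these cases $\kappa/2$ is the exact exponent per joint state as the memories grow. For any finite number of hypotheses, $\log_2\log(1/\delta)+O(1)$ bits in the whole network are necessary to keep the error below $\delta$, and suffice to reach that level almost as quickly as a fusion center.**

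## I. Introduction

Can a group of forgetful people be much surer of something than any of its members could ever be? A person who distinguishes only a few degrees of conviction is eventually misled by a run of bad luck. Friends supply more evidence, but they also supply more places to keep it. This paper measures what the two are worth together.

The same question arises in sensor networks, whose devices observe for a long time and store little. Lalitha, Sarwate and Javidi [1], building on Jadbabaie et al. [3], proposed that each node update its belief by Bayes' rule and then average log-beliefs with its neighbors. Wrong hypotheses are then rejected at a rate equal to a centrality-weighted sum of local Kullback–Leibler divergences [2], [4]. They closed by asking for the optimal exponent, and for a converse in terms of local divergences that would expose the limits of local communication.

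With real-valued registers and independent observations, the graph imposes no limit on the exponent. Nodes can relay running log-likelihoods, so topology costs only a delay. Recent work accordingly studies the sub-exponential loss relative to a fusion center [6], [7], or quantizes the messages while leaving the registers unrestricted [5]. We keep the order of events in [1], leave the messages unrestricted, and make the registers finite. We measure error probability, since rejection rates can be inflated by raising beliefs to a power [6].

For one node, Hellman and Cover [8] solved this problem. If the log-likelihood ratio has essential range $[-b,a]$, the smallest long-run error with $m$ states is $1/(1+e^{(m-1)(a+b)/2})$. Later single-machine results are surveyed in [9]; see also [10]. Related work treats machines with a free clock [11] and sequences of agents who each act once [12]. For a network that interacts repeatedly, the best converse we know of applies [8] to the joint state and ignores the graph. We prove three results, under the assumptions of Section II.

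1. *Memories multiply.* For two hypotheses, the error exponent is at least $\frac\kappa2\prod_i(m_i-2)$, with $\kappa$ given in (1). Four states per node already make the error doubly exponentially small in the number of nodes.
2. *Local communication has an exact price.* Evidence in one direction can be collected from the whole network, but evidence in the other direction counts only within one neighborhood. We prove that $\kappa/2$ is the optimal constant under any one of four conditions, including identical sensors. It is always optimal within a factor of two.
3. *Sharing memory need not slow learning.* For any finite hypothesis set, one protocol follows the fusion center's error exponent, up to an arbitrarily small loss, until its error is exponentially small in $\prod_i m_i$.

The converse rests on a perturbation bound for Markov chains without self-loops (Lemma 3), which saves up to a factor of two over entrywise bounds such as those of [8], [13]. The protocols borrow several ideas. Rare extreme observations and sticky end states come from [8]. Guessing a global fact and checking it locally is the idea of proof labeling [14]. The third result adapts the Boyer–Moore majority vote [15]. Spreading the digits of a counter over a network is folklore.

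*Notation:* Logarithms are natural unless a base is shown. We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. For numbers $a_j$ and a set $T$, we write $a(T)=\sum_{j\in T}a_j$. Probability and expectation under hypothesis $\theta$ are $\mathsf P_\theta$ and $\mathsf E_\theta$.

## II. Problem Statement

There are $n$ nodes. Node $i$ hears the nodes in its neighborhood $\mathcal N(i)$, which includes $i$. An unknown hypothesis $\theta$ lies in a set $\Theta$ of size $M\ge2$. At each time $t$, node $i$ observes $X_i^{(t)}$ with distribution $f_i(\cdot;\theta)$.

### A. Finite-memory protocols

Node $i$ has $m_i$ states and a fixed initial state. Each round has four steps.

1. Each node draws its observation and tosses fresh coins.
2. It sends a message that depends on its state, observation and coins.
3. It computes its next state from these and from the messages it hears.
4. It outputs a hypothesis determined by its new state.

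The rules may depend on the graph and the distributions, but not on $t$. Only the state is kept between rounds. The joint state is therefore a Markov chain on $N=\prod_i m_i$ points. The long-run error is

$$P_e=\max_{i,\theta}\ \lim_{T\to\infty}\frac1T\sum_{t=1}^T\mathsf P_\theta(\text{node $i$ does not output $\theta$ at time $t$}).$$

Let $P^*$ be its infimum over all protocols, and let $E^*=\log\frac{1-P^*}{P^*}$.

### B. Mathematical Assumptions

The following hold throughout.

**Assumption 1.** *The network is strongly connected.*

**Assumption 2.** *All ratios $f_i(\cdot;\theta)/f_i(\cdot;\theta')$ are bounded.*

**Assumption 3.** *For all $\theta\ne\theta'$, some node has $f_i(\cdot;\theta)\ne f_i(\cdot;\theta')$.*

**Assumption 4.** *Given $\theta$, observations are independent across nodes and times.*

The first three correspond to those of [1]. Independence across nodes is an additional requirement.

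When $\Theta=\{0,1\}$, the relevant local divergences are the Rényi divergences of order infinity,

$$a_j=\operatorname{ess\,sup}\log\frac{f_j(\cdot;1)}{f_j(\cdot;0)},\qquad b_j=\operatorname{ess\,sup}\log\frac{f_j(\cdot;0)}{f_j(\cdot;1)}.$$

Either both vanish, or both are positive and we call node $j$ *informed*. Put

$$A=a([n]),\quad B=b([n]),\quad \alpha=\max_i a(\mathcal N(i)),\quad\beta=\max_i b(\mathcal N(i)),$$

and define

$$\boxed{\ \kappa=\max\{A+\beta,\ B+\alpha\}.\ }\tag{1}$$

Note that $\alpha+\beta\le\kappa\le A+B\le2\kappa$. We will use one classical fact.

**Fact 1** (Blackwell [16])**.** *Let $(\mu_0,\mu_1)$ be distributions on $\mathbb R$ and $(p_0,p_1)$ distributions on a finite set. Suppose that for each randomized test between $p_0$ and $p_1$, some test between $\mu_0$ and $\mu_1$ has no larger error of either kind. Then a single Markov kernel maps $\mu_0$ to $p_0$ and $\mu_1$ to $p_1$.*

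## III. Analysis

**Theorem 1.** *Let $\Theta=\{0,1\}$ and let all $m_i\ge3$. Then*

$$E^*\ge\frac\kappa2\prod_{i=1}^n(m_i-2).\tag{2}$$

*The bound is approached by protocols with four-bit messages.*

*Proof:* Exchanging the hypotheses if necessary, assume that $\kappa=A+b(\mathcal N(o))$ for some node $o$. Choose a spanning tree rooted at $o$ in which every parent hears its children. Number the nodes in post-order, so that each subtree is an interval ending at its root.

*States.* Node $j$ is *idle*, *done*, or holds a digit in $\{0,\dots,r_j-1\}$, where $r_j=m_j-2$. It outputs $1$ exactly when it is done. All nodes start idle. When all nodes hold digits, the digits represent a number in $\{0,\dots,R-1\}$, where $R=\prod_jr_j$ and node $1$ is least significant.

*Messages.* Fix small $\epsilon,\delta,\delta'>0$. For each $j$, fix sets $\mathcal H_j$ and $\mathcal L_j$ of observations, both of positive probability.

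- An idle node says WAKE with probability $\delta$, and IDLE otherwise.
- A done node says DONE.
- A node that holds a digit and observes a point of $\mathcal H_j$ sends, with probability $\epsilon^2$, a uniformly random triple of bits $(c_j^-,c_j^+,e_j)$.
- A node that holds a digit and sends no triple says WAIT, and reports whether its observation is in $\mathcal L_j$.

There are 13 possible messages.

A triple is a guess about adding one to the counter. Its bits are the carry into the subtree of $j$, the carry out of digit $j$, and whether the whole counter overflows. Node $j$, with children $k_1<\dots<k_d$, checks that

$$c_{k_1}^-=c_j^-,\qquad c_{k_{l+1}}^-=c_{k_l}^+\ \ (l<d),\qquad e_{k_l}=e_j\ \ (l\le d).$$

Its incoming carry is $c_{k_d}^+$, or $c_j^-$ if it is a leaf. It checks that $c_j^+=1$ exactly when this carry is $1$ and its digit is $r_j-1$. The root also checks that $c_o^-=1$ and $e_o=c_o^+$. By induction on subtrees, exactly one assignment of triples passes all checks, namely the true one.

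*Updates.* Node $j$ examines the messages of $\mathcal N(j)$, including its own.

- If all are WAKE, it takes the digit $0$.
- If all are DONE, it stays done, except that $o$ turns idle with probability $\delta'$.
- If all are WAIT, it keeps its digit, except that $o$ turns idle with probability $\epsilon$ when every $k\in\mathcal N(o)$ reports $\mathcal L_k$.
- If all are triples and its checks pass, it becomes done when $e_j=1$. When $e_j=0$, it adds its incoming carry modulo $r_j$.
- In every other case it becomes idle.

*The joint chain.* Let $z$ be the all-idle state and $y$ the all-done state. Call a state *mixed* if some but not all nodes are idle.

In a mixed state, some idle node hears a non-idle node and so stays idle. The chain can therefore leave the mixed states only by entering $z$. It does so whenever nobody says WAKE for $n$ rounds, so the expected time needed is bounded uniformly in $\delta\le1/2$. From $z$, the chain moves to counter value $0$ with probability $\delta^n$. Otherwise some node remains idle.

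Now consider a counter state. If both WAIT and triples are sent, strong connectivity implies that some node hears both and turns idle. The chain thus stays put, advances by one, or acquires an idle node. Advancing from $R-1$ leads to $y$. Given that it leaves a counter state, it advances with probability

$$\rho_\theta=\frac{(\epsilon^2/8)^n\prod_jf_j(\mathcal H_j;\theta)}{\epsilon\prod_{j\in\mathcal N(o)}f_j(\mathcal L_j;\theta)+O(\epsilon^2)},\tag{3}$$

which does not depend on the counter value.

Stationary probabilities are proportional to the expected numbers of visits between returns to $z$. These numbers are $1$ for $z$ and $\delta^n\rho_\theta^R/\delta'$ for $y$. For fixed $\epsilon$ they total $O(\delta)$ over all other states, since a step leaves $z$ with probability at most $n\delta$. Set $\delta'=\delta^n(\rho_0\rho_1)^{R/2}$ and let $\delta\to0$. Both error probabilities at every node tend to

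$$\frac1{1+(\rho_1/\rho_0)^{R/2}}.$$

Finally let $\epsilon\to0$. Choose $\mathcal H_j$ where the log-likelihood ratio is close to $a_j$, and $\mathcal L_j$ where it is close to $-b_j$. By (3), $\log(\rho_1/\rho_0)$ approaches $A+b(\mathcal N(o))=\kappa$. ∎

In this protocol an advance needs the consent of every node, whereas a reset is triggered within one neighborhood. The next theorem shows when no protocol can do better.

**Theorem 2.** *Let $\Theta=\{0,1\}$. Then $E^*\le\frac12(A+B)(N-1)\le\kappa(N-1)$. Moreover,*

$$E^*\le\frac\kappa2(N-1)\tag{4}$$

*under any one of the following conditions.*

- *(C1) All informed nodes have the same pair $(a_j,b_j)$.*
- *(C2) $a_j\ge b_j$ for all $j$ and $\beta\ge\max_j(a_j+b_j)$, or the same holds with the hypotheses exchanged.*
- *(C3) All informed nodes have $a_j,b_j\in[\underline c,\bar c]$, where $\underline c>0$, and no neighborhood contains more than a fraction $\epsilon_0$ of the informed nodes. Here $\epsilon_0>0$ depends only on $\underline c$ and $\bar c$.*
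- *(C4) Some node hears all informed nodes.*

*These bounds hold even if the nodes share fresh common randomness in each round.*

*Proof:* We first reduce each observation to one bit. For an informed node $j$, let $p_j<q_j$ solve

$$q_j/p_j=e^{a_j},\qquad (1-p_j)/(1-q_j)=e^{b_j}.$$

Define the probability distributions

$$g_j^1=\frac{f_j(\cdot;1)-e^{-b_j}f_j(\cdot;0)}{1-e^{-b_j}},\qquad g_j^0=\frac{e^{a_j}f_j(\cdot;0)-f_j(\cdot;1)}{e^{a_j}-1}.$$

Then $f_j(\cdot;0)=p_jg_j^1+(1-p_j)g_j^0$ and $f_j(\cdot;1)=q_jg_j^1+(1-q_j)g_j^0$. We may therefore generate $X_j$ by sampling from both $g_j^0$ and $g_j^1$ and selecting one sample with a bit $Z_j$. This bit has mean $p_j$ under hypothesis $0$ and $q_j$ under hypothesis $1$. One round is now described by the independent bits $Z_j$ and an independent variable $\xi$, which collects all other randomness and has the same law under both hypotheses.

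Call an event $F$ *local* if each of its points has a *witness*: a neighborhood $\mathcal N(i)$ such that changing bits outside $\mathcal N(i)$, with $\xi$ fixed, never leaves $F$.

Next, modify the protocol so that a common coin resets the joint state to its initial value with probability $\eta$ in each round. The chain is then irreducible on its reachable states, which are the same under both hypotheses. Its stationary law $\pi_\theta$ is an Abel mean of the original state distributions. As $\eta\to0$, it converges to their long-run average. We may assume that at least two states are reachable.

Let $F_x$ be the event that the chain leaves the joint state $x$ in one round. This event is local. Indeed, a departure is caused either by the reset coin or by a change at some node $i$, and the next state of $i$ depends on no bits outside $\mathcal N(i)$. Lemma 1 in the appendix gives

$$e^{-\beta}\le\frac{\mathsf P_1(F_x)}{\mathsf P_0(F_x)}\le e^\alpha.\tag{5}$$

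Consider the chain observed only when it moves:

$$K_\theta(x,v)=\mathsf P_\theta(\text{the next state is }v\mid F_x).$$

It is irreducible, has zero diagonal, and has stationary law $\nu_\theta(x)\propto\pi_\theta(x)\mathsf P_\theta(F_x)$. For every set $V$ of states,

$$K_1(x,V)K_0(x,V^c)\le e^kK_0(x,V)K_1(x,V^c)\tag{6}$$

holds with $k=A+B$, because the likelihood ratio of a round lies in $[e^{-B},e^A]$. Under any of (C1)–(C4), Lemma 2 gives (6) with $k=\kappa$.

Lemma 3 and (5) now show that, for all states $y,z$,

$$\frac{\pi_1(y)\pi_0(z)}{\pi_0(y)\pi_1(z)}\le e^{(N-2)k+\alpha+\beta}\le e^{(N-1)k}.$$

Clear denominators, and sum over the states $y$ in which node $1$ outputs $1$ and the states $z$ in which it outputs $0$. Letting $\eta\to0$ gives $(1-P_e)^2\le e^{(N-1)k}P_e^2$. ∎

**Corollary 1.** *For two hypotheses, all $m_i\ge3$, and any one of (C1)–(C4),*

$$\Big(1-\sum_i\frac2{m_i}\Big)\frac\kappa2\le\frac{E^*}{N}\le\frac\kappa2.$$

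The protocol of Theorem 1 takes a very long time to approach its steady state. We now turn to speed and to general $M$. Write $f_\theta=\prod_jf_j(\cdot;\theta)$ and

$$C(\theta,\theta')=-\min_{0\le s\le1}\log\int f_\theta^{1-s}f_{\theta'}^s,\qquad C^*=\min_{\theta\ne\theta'}C(\theta,\theta').$$

A fusion center with all observations and unlimited memory has optimal error $e^{-C^*t+o(t)}$ [17].

**Theorem 3.** *For every $\epsilon\in(0,C^*)$ there are positive constants $m_0,c_0,c_1$, depending only on $\epsilon$, the graph and the distributions, with the following property. If all $m_i\ge m_0$, there is a deterministic protocol such that, for all $i$, $\theta$ and $t$,*

$$\mathsf P_\theta(\text{node $i$ errs at time $t$})\le c_1\big(e^{-(C^*-\epsilon)t}+e^{-c_0N}\big).\tag{7}$$

*Proof:* The network keeps one candidate hypothesis and one counter.

*Votes.* Let $s_{\theta\theta'}\in(0,1)$ be the minimizer defining $C(\theta,\theta')$, so that $s_{\theta'\theta}=1-s_{\theta\theta'}$. Define exchange rates $\rho(\theta,\theta')=s_{\theta\theta'}/s_{\theta'\theta}$. They satisfy $\rho(\theta,\theta')\rho(\theta',\theta)=1$.

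Divide time into blocks of length $L$. Each node rounds its log-likelihood ratios against a reference hypothesis to the nearest multiple of $1/(nL)$. Let $\Lambda(\theta)$ be their sum over all nodes and one block. Its rounding error is at most $1/2$. Put

$$G(\theta)=\min_{\theta'\ne\theta}s_{\theta\theta'}\big(\Lambda(\theta)-\Lambda(\theta')\big).$$

Bounding a maximum by a sum gives

$$\mathsf E_\theta e^{-G(\theta)}\le eMe^{-LC^*}.\tag{8}$$

The block casts the vote $(\hat\theta,w)$, where $\hat\theta$ maximizes $\Lambda$ and $w=G(\hat\theta)\ge0$. For a hypothesis $\sigma$ and a number $h\ge0$, define

$$\Psi_\theta(\sigma,h)=\begin{cases}h,&\sigma=\theta,\\-\rho(\theta,\sigma)h,&\sigma\ne\theta.\end{cases}$$

For $\theta\ne\hat\theta$ we have $-G(\theta)\ge s_{\theta\hat\theta}(\Lambda(\hat\theta)-\Lambda(\theta))\ge\rho(\theta,\hat\theta)w$. Hence $\Psi_\theta(\hat\theta,w)\ge G(\theta)$ for every $\theta$.

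*Merging.* A register $(\sigma,h)$, which starts with $h=0$, absorbs the vote as follows:

$$(\sigma',h')=\begin{cases}(\sigma,\ h+w),&\hat\theta=\sigma,\\(\sigma,\ h-\rho(\sigma,\hat\theta)w),&\hat\theta\ne\sigma\text{ and }h\ge\rho(\sigma,\hat\theta)w,\\(\hat\theta,\ w-\rho(\hat\theta,\sigma)h),&\text{otherwise.}\end{cases}$$

For every $\theta$,

$$\Psi_\theta(\sigma',h')\ge\Psi_\theta(\sigma,h)+\Psi_\theta(\hat\theta,w).$$

Equality holds in the first case and whenever $\theta\in\{\sigma,\hat\theta\}$. Otherwise both terms on the right are nonpositive, and the left side is at least one of them.

Now round $h'$ down to an integer and cap it at an integer $H$. Both operations can only increase $\Psi_\theta$ when $\sigma'\ne\theta$. The value $\Psi_k$ of $\Psi_\theta$ after $k$ blocks therefore satisfies

$$\Psi_k\ge\min\{H,\ \Psi_{k-1}+G_k(\theta)-1\}.$$

Choose $L\ge3n^2$ so large that $\zeta=e^2Me^{-LC^*}\le\min\{\frac12,e^{-L(C^*-\epsilon)}\}$. By (8) and independence of the blocks, $\mathsf E_\theta e^{-\Psi_k}\le e^{-H}+\zeta\,\mathsf E_\theta e^{-\Psi_{k-1}}$. A wrong candidate has $\Psi_k\le0$, so

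$$\mathsf P_\theta(\sigma_k\ne\theta)\le\zeta^k+2e^{-H}.\tag{9}$$

*Storage.* Write $h$ in mixed radix, with a digit of radix $r_i$ at node $i$, and set $H=\prod_ir_i-1$. Votes are bounded by Assumption 2. So there is a constant $J$, independent of the $m_i$, that bounds the change in $h$. For $J$ large enough, this change and the new candidate depend on $h$ only through $\min\{h,J\}$ and $\min\{H-h,J\}$.

Each node stores the time modulo $L$. A block is processed during the next block, on a fixed schedule.

1. The local sums are added along a spanning tree to node $1$, which computes the vote.
2. A token tours the nodes and computes $\min\{h,J\}$ and $\min\{H-h,J\}$. It does so by adding each digit's contribution and truncating at $J$.
3. A second tour visits the digits in increasing order of significance and adds the signed change. The carry never exceeds $J$ in absolute value. This tour also delivers the new candidate, which each node adopts as its output.

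These steps take at most $n+2n^2\le L$ rounds. Apart from its digit, each node needs at most some constant number $m_0$ of states. Taking $r_i=\lfloor m_i/m_0\rfloor$ gives $H+1\ge N/(2m_0)^n$. At time $t$, each node outputs $\sigma_k$ for a nonrandom $k\ge t/L-2$. Thus (9) implies (7). ∎

**Corollary 2.** *Fix the network, the distributions and $\epsilon>0$, and let $\delta\to0$. A total of $\log_2\log(1/\delta)+O(1)$ bits suffices to keep every node's error below $\delta$ at all times $t\ge(1+\epsilon)\log(1/\delta)/C^*$. Any protocol with $P_e\le\delta$ needs at least $\log_2\log(1/\delta)-O(1)$ bits in total.*

*Proof:* The total number of bits is $\log_2N$. For sufficiency, apply Theorem 3 with a small enough loss and with $N$ of order $\log(1/\delta)$. For necessity, apply the first bound of Theorem 2 to any two hypotheses. ∎

## IV. Examples

We use the sensors of [1]. An informed node observes $\mathrm{Ber}(3/4)$ under hypothesis $1$ and $\mathrm{Ber}(1/3)$ under hypothesis $0$. Thus $a=\log(9/4)$ and $b=\log(8/3)$, and (C1) holds.

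### A. Averaging beliefs wastes memory

Place $n\ge2$ informed nodes on a directed ring, each with $m$ states. Then $\kappa=nb+2a$.

Suppose first that they run the rule of [1], rounding their log-odds to the nearest point of a symmetric grid with $m$ points and spacing at most $b$. In any round in which all nodes observe $0$, the largest stored value falls by at least one grid step, until it reaches the bottom. After $m-1$ such rounds, all nodes favor hypothesis $0$. Hence $\log(1/P_e)\le n(m-1)\log4$.

For $n=10$ and $m=4$, this exponent is below $42$. Theorem 1 gives $E^*>5800$ with the same memory, and an isolated node has $E^*\approx2.7$. For $n=10$ and one byte per node, (2) and (4) determine $E^*$ to within $9\%$.

### B. Topology and the optimal exponent

Suppose there are $\ell$ identical informed nodes, and let $\Delta$ be the largest number of them in one neighborhood. Then

$$\kappa=\ell\max\{a,b\}+\Delta\min\{a,b\}.$$

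The graph enters only through $\Delta$. In the star network of [1], the center hears everyone and $\kappa=A+B$. As the memories grow, the star matches a single machine that has all the observations and all the memory. Whether an informed node is central makes no difference, although it does for the rule of [1].

For sensors with $a=b$, the network asymptotically attains the fraction

$$\frac{\kappa}{A+B}=\frac12+\frac{\Delta}{2\ell}$$

of that machine's exponent. With bounded degrees and many informed nodes, it loses almost half, however long its messages are.

## V. Discussion and Future Work

With finite memory, the question posed in [1] has an answer that depends on both the local divergences and the graph. The reason is that every change of the joint state is witnessed inside one neighborhood. A centralized machine can wait until all observations are extreme before it moves. A network can demand this for progress in one direction, but only by accepting other moves that rest on weaker evidence.

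Several gaps remain. We have not proved (4) for all unequal sensors. Outside (C1)–(C4), the constant is determined only within a factor of two, and the one missing step is Lemma 2 without those conditions. For fixed $m$ and growing $n$, the bounds involve $(m-2)^n$ and $m^n$, and we do not know the correct base. For $M>2$ we obtain the order $N$ of the exponent, but not its constant.

The protocol of Theorem 1 is extremely slow, while that of Theorem 3 is fast but has a small constant $c_0$. The best trade-off between speed and this constant is open. Both protocols also use knowledge of the graph, which the rule of [1] does not need. It would be useful to know how much of the product $\prod_im_i$ is available without that knowledge.

## Appendix

Lemmas 1 and 2 use the bits $Z_j$, the variable $\xi$ and the local events from the proof of Theorem 2. Let $I$ be the set of informed nodes and $\ell=|I|$.

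At a point of an event $\mathcal G$, a set $T$ of 1-bits *secures* $\mathcal G$ if the point stays in $\mathcal G$ whenever 1-bits outside $T$ are changed to $0$. Securing by 0-bits is defined symmetrically.

**Lemma 1.** *Let $Q,Q'$ be laws under which the bits and $\xi$ are independent, $\xi$ has the same law, and $0<Q(Z_j=1)\le Q'(Z_j=1)<1$. Put*

$$a_j'=\log\frac{Q'(Z_j=1)}{Q(Z_j=1)},\qquad b_j'=\log\frac{Q(Z_j=0)}{Q'(Z_j=0)},$$

*with $a_j'=b_j'=0$ for $j\notin I$.*

1. *If every point of $\mathcal G$ is secured by a set $T$ of 1-bits with $a'(T)\le x$, then $Q'(\mathcal G)\le e^xQ(\mathcal G)$.*
2. *If every point of $\mathcal G$ is secured by a set $T$ of 0-bits with $b'(T)\le x$, then $Q(\mathcal G)\le e^xQ'(\mathcal G)$.*

*For a local event, these apply with $x=\max_ia'(\mathcal N(i))$ and $x=\max_ib'(\mathcal N(i))$, respectively.*

*Proof.* Draw a point from $Q'$. Keep each 1-bit independently with probability $e^{-a_j'}$, and otherwise change it to $0$. The result has law $Q$. If the original point lies in $\mathcal G$, its securing set survives with probability at least $e^{-x}$. This proves the first claim, and the second is symmetric. A local event is secured by the 1-bits of a witness, and also by its 0-bits. ∎

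**Lemma 2.** *Assume one of (C1)–(C4). If a local event $F$ is partitioned into events $U$ and $D$, then*

$$\mathsf P_1(U)\mathsf P_0(D)\le e^\kappa\,\mathsf P_0(U)\mathsf P_1(D).$$

*Proof.* We may assume that $F$ has positive probability. Let $\Lambda_j$ equal $a_j$ if $Z_j=1$ and $-b_j$ otherwise. The log-likelihood ratio is $\Lambda=\sum_j\Lambda_j$.

The claim says that the point $(\mathsf P_0(U|F),\mathsf P_1(U|F))$ lies on or below the concave curve

$$\varphi_\kappa(u)=\frac{e^\kappa u}{1+(e^\kappa-1)u}.$$

By the Neyman–Pearson lemma, all such points lie on or below a concave polygon whose vertices come from threshold sets $U=F\cap\{\Lambda>\text{const}\}$. It suffices to check the vertices other than $(0,0)$ and $(1,1)$. Among these, choose one that maximizes $\lambda_U+\lambda_D$, where

$$\lambda_U=\log\frac{\mathsf P_1(U)}{\mathsf P_0(U)}\le A,\qquad\lambda_D=\log\frac{\mathsf P_0(D)}{\mathsf P_1(D)}\le B.$$

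Suppose, for a contradiction, that $\lambda_U+\lambda_D>\kappa$. Then

$$\lambda_U>\alpha,\qquad\lambda_D>\beta.\tag{10}$$

Under (C4) we have $\alpha=A$, so this is already impossible.

*Case (C1).* Let $(a,b)$ be the common pair and $\Delta$ the largest number of informed nodes in a neighborhood. For some $k\in[\ell]$, the set $U$ consists of the points of $F$ with at least $k$ ones. It is secured by the 1-bits of a witness, padded with other 1-bits up to size $k$ if necessary. Likewise, $D$ is secured by at most $\max\{\Delta,\ell-k+1\}$ zeros. By Lemma 1,

$$\lambda_U+\lambda_D\le a\max\{\Delta,k\}+b\max\{\Delta,\ell-k+1\}.$$

The right side is convex in $k$. Its values at $k=1$ and $k=\ell$ are $\alpha+B$ and $A+\beta$. It is therefore at most $\kappa$, a contradiction.

*Case (C2).* Assume $a_j\ge b_j$ for all $j$. Put $\gamma_j=a_j+b_j$ and $\bar\gamma=\max_j\gamma_j$. For some $\vartheta$, the set $D$ consists of the points of $F$ whose 0-bits have $\gamma$-weight at least $\vartheta$.

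To secure $D$, start from the 0-bits of a witness and add other 0-bits one at a time until $\gamma(T)\ge\vartheta$. If none is added, then $b(T)\le\beta$. Otherwise $b(T)\le\gamma(T)/2\le(\vartheta+\bar\gamma)/2$.

To secure $U$, start from the 1-bits of a witness and add other 1-bits until $\gamma(I\setminus T)<\vartheta$. If none is added, then $a(T)\le\alpha$. Otherwise $a(T)\le A-\gamma(I\setminus T)/2\le A-(\vartheta-\bar\gamma)/2$.

Lemma 1 and (10) give $\lambda_U+\lambda_D\le A+\bar\gamma\le A+\beta$, a contradiction.

*Case (C3), first step.* We show that neither $U$ nor $D$ is rare under the hypothesis it favors. Let $\mu=\log(\mathsf P_1(F)/\mathsf P_0(F))$, which lies in $[-\beta,\alpha]$ by Lemma 1.

By our choice of vertex, the polygon lies below $\varphi_{\lambda_U+\lambda_D}$ and touches it at that vertex. The tangent there has slope $e^{\lambda_U-\lambda_D-2\mu}$ and supports the polygon. The conditional likelihood ratio is $e^{\Lambda-\mu}$. Hence, almost surely, $\Lambda\ge\tau$ on $U$ and $\Lambda\le\tau$ on $D$, where $\tau=\lambda_U-\lambda_D-\mu$. Since $\lambda_U+\lambda_D>A+\beta\ge A-\mu$,

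$$\tau>A-2(\lambda_D+\mu).$$

Suppose that $\lambda_D+\mu\le\underline c$. Each 0-bit lowers $\Lambda$ from $A$ by at least $2\underline c$. So, up to null sets, $D$ is the set of points of $F$ with at least one 0-bit. This set is secured by the 0-bits of a witness if there are any, and by any single 0-bit otherwise. Thus $\lambda_D\le\beta$, contrary to (10).

It follows that $\log(\mathsf P_0(D|F)/\mathsf P_1(D|F))=\lambda_D+\mu>\underline c$. Together with the symmetric argument, this gives

$$\mathsf P_1(U|F)\ge\eta,\qquad\mathsf P_0(D|F)\ge\eta,\qquad\text{where }\eta=\min\{\tfrac12,1-e^{-\underline c}\}.\tag{11}$$

*Case (C3), second step.* Below, $c_2$ and $c_3$ are positive constants depending only on $\underline c$ and $\bar c$. Put $d_j=\mathsf E_1\Lambda_j$ and $d_j'=-\mathsf E_0\Lambda_j$. By compactness, $a_j-d_j\ge c_2$ and $b_j-d_j'\ge c_2$. Number the informed nodes so that $d_j-d_j'$ is nondecreasing. The left side below is then convex in $k$, so

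$$\sum_{j\le k}d_j+\sum_{j>k}d_j'\le\max\{A,B\}-c_2\ell\qquad(0\le k\le\ell).\tag{12}$$

Let $Q_k$ draw the first $k$ bits from hypothesis $1$ and the others from hypothesis $0$. Take the least $k\ge1$ with $Q_k(U|F)\ge\eta$. By (11) it exists, and $Q_{k-1}(D|F)\ge\eta$.

Write $S=\sum_{j\le k}\Lambda_j=\log(dQ_k/d\mathsf P_0)$. Jensen's inequality and Lemma 1 give, respectively,

$$\mathsf P_0(U)\ge Q_k(U)e^{-\mathsf E_{Q_k}[S|U]},\qquad\mathsf P_1(U)\le e^\alpha Q_k(F)\le e^\alpha Q_k(U)/\eta.$$

To bound the conditional mean, let $Q'$ be $Q_k$ tilted by $e^{sS}$, with $s>0$. This is a product law. The probability of each 1-bit grows by a factor of at most $e^{s(a_j+b_j)}$, so Lemma 1 gives $Q'(F)\le e^{s(\alpha+\beta)}Q_k(F)$. By Jensen's inequality and Hoeffding's lemma,

$$e^{s\mathsf E_{Q_k}[S|U]}\le\frac{Q'(F)\,\mathsf E_{Q_k}e^{sS}}{Q_k(U)}\le\frac1\eta\exp\Big(s(\alpha+\beta)+s\sum_{j\le k}d_j+\frac{s^2\ell\bar c^2}2\Big).$$

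Taking $s=\ell^{-1/2}$ yields

$$\lambda_U\le\sum_{j\le k}d_j+2(\alpha+\beta)+c_3\sqrt\ell.$$

The same argument with $Q_{k-1}$ and the hypotheses exchanged yields

$$\lambda_D\le\sum_{j\ge k}d_j'+2(\alpha+\beta)+c_3\sqrt\ell.$$

Under (C3), $\alpha,\beta\le\bar c\,\epsilon_0\ell$ and $\ell\ge1/\epsilon_0$. Combining the two bounds with (12),

$$\lambda_U+\lambda_D\le\max\{A,B\}-\ell\big(c_2-9\bar c\,\epsilon_0-2c_3\sqrt{\epsilon_0}\big).$$

For small enough $\epsilon_0$ this is below $\kappa$, a contradiction. ∎

**Lemma 3.** *Let $K_0,K_1$ be irreducible transition matrices on $N\ge2$ states, both with zero diagonal. Suppose that, for some $k\ge0$, (6) holds for every state $x$ and set $V$. Then their stationary laws satisfy, for all $y,z$,*

$$\frac{\nu_1(y)\nu_0(z)}{\nu_0(y)\nu_1(z)}\le e^{(N-2)k}.$$

*Proof.* We interpolate between the chains and bound the derivative of the stationary log-odds.

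*Interpolation.* Let $\mu_s$ be the logistic law with distribution function $w\mapsto1/(1+e^{s-w})$. The Neyman–Pearson curve of $(\mu_0,\mu_k)$ is $\varphi_k$. By (6), concavity of $\varphi_k$ and Fact 1, for each $x$ some kernel maps $\mu_0$ to $K_0(x,\cdot)$ and $\mu_k$ to $K_1(x,\cdot)$.

Apply these kernels to $\mu_s$ for $0\le s\le k$. We obtain a smooth path $K$ of transition matrices from $K_0$ to $K_1$. Logistic densities are positive, so all matrices on the path have the same zero entries.

Dots will denote derivatives in $s$. After the substitution $u=1/(1+e^{s-w})$, there is a function $0\le\chi\le1$ such that

$$K(x,V)=\int_0^1\chi(u)\,du,\qquad\dot K(x,V)=\int_0^1\chi(u)(2u-1)\,du.$$

For a given value of the first integral, the second is largest when $\chi$ is the indicator of an interval ending at $1$. Hence

$$\dot K(x,V)\le K(x,V)K(x,V^c).\tag{13}$$

*The derivative.* Fix $s$ and $y\ne z$, and let $\nu$ be stationary for $K$. By irreducibility, there is a function $g$ with

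$$g-Kg=\frac{\mathbf 1_y}{\nu(y)}-\frac{\mathbf 1_z}{\nu(z)}.$$

By the maximum principle, $g(z)\le g\le g(y)$. Differentiating $\nu K=\nu$ gives $\dot\nu-\dot\nu K=\nu\dot K$. Therefore

$$\frac d{ds}\log\frac{\nu(y)}{\nu(z)}=\nu\dot Kg=\sum_x\nu(x)\int\dot K(x,\{g>c\})\,dc\le\sum_xW_x.\tag{14}$$

Here $W_x=\nu(x)\,\mathsf E\,(g(Y)-g(Y'))_+$, with $Y,Y'$ drawn independently from $K(x,\cdot)$. The inequality follows from (13).

*A partition of unity.* For $g(z)\le c\le g(y)$, define

$$\psi_x(c)=\nu(x)\Big[\sum_vK(x,v)(g(v)-c)_+-(g(x)-c)_+\Big]+\mathbf 1\{x=y\}.$$

Stationarity gives $\sum_x\psi_x(c)=1$. For $x\ne y,z$ we have $Kg(x)=g(x)$, so $\psi_x\ge0$ by Jensen's inequality. For the other two states, the definition simplifies to

$$\psi_z(c)=\nu(z)\sum_vK(z,v)(g(v)-c)_+,\qquad\psi_y(c)=\nu(y)\sum_vK(y,v)(c-g(v))_+.$$

These are nonnegative, and $\psi_y(g(y))=\psi_z(g(z))=1$.

For $x\in\{y,z\}$, these formulas give

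$$W_x=\sum_vK(x,v)\psi_x(g(v)).$$

For $x\ne y,z$, the variable $g(Y')-g(x)$ has mean zero. Its positive and negative parts thus have equal means, and

$$W_x=\sum_vK(x,v)\psi_x(g(v))+\psi_x(g(x)).$$

Since $K(x,x)=0$, each term $\psi_x(g(v))$ appears in $\sum_xW_x$ with coefficient at most one. The terms $\psi_y(g(y))$ and $\psi_z(g(z))$ do not appear at all. Hence

$$\sum_xW_x\le\sum_v\sum_x\psi_x(g(v))-2=N-2.$$

Integrating (14) over $[0,k]$ proves the lemma. ∎
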